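# Training schedules under which a wide, low-noise Hebbian circuit learns finite-state rules in polynomial time

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the gated neural circuit and the Hebbian algorithm of Zhu, Paschalidis, and Hasselmo on stimulus sequences of any length. We assume that the noise strength and the stepsize sum to at most one, and that a synapse is updated at most once per trial. From any finite set of unlabeled inputs we construct a fixed schedule of polynomially many trials. With high probability, it trains a polynomially wide circuit to follow, on inputs of every length, any rule whose states are reached by prefixes and distinguished by suffixes of the given inputs. The weights start at zero, and the only feedback is one bit per trial. Every finite-state rule has such a set of polynomial size, and one schedule serves almost all $n$-state machines. With four auxiliary symbols and data-independent auxiliary trials, the same algorithm reproduces any polynomial-time learner that maps a sample of labeled binary words to a finite-state machine.**

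## I. Introduction

An animal that follows a rule must often keep track of an internal state that summarizes what it has seen. Training never displays this state. It only indicates whether a response was correct. A basic question is whether local synaptic plasticity can discover the states from such feedback, in a reasonable time, and well enough to apply the rule to sequences never encountered.

Zhu, Paschalidis, and Hasselmo [1], building on [2], studied a circuit in which the hidden neuron that spiked last selects the weight matrix applied to the next input. Correct responses trigger Long-Term Potentiation (LTP), and errors trigger Long-Term Depression (LTD). They proved convergence, without a rate, on a task with 16 stimulus-context pairs, and examined speed and generalization by simulation. On longer sequences their circuit can represent any finite-state machine. Learning one is harder, since every error depresses all the synapses involved, including those that were already right.

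We show that a suitable order of the trials overcomes this difficulty. We require polynomially many hidden neurons, at most one update per synapse per trial, and $U+\alpha\le 1$, where $U$ is the noise strength and $\alpha$ the stepsize. This range contains the values $U=0.7$, $\alpha=0.3$ of the generalization experiment in [1], but not the value $U=1$ of their basic model. Our first theorem turns a set of unlabeled inputs into a schedule of polynomial length. The schedule teaches exactly every rule whose states these inputs reach and distinguish, and it consults neither the rule nor the responses of the circuit. Our second theorem adds four auxiliary symbols and trials on them that are fixed in advance. The algorithm can then reproduce any efficient learner that maps labeled binary words to a finite-state machine.

The closest result for Hebbian plasticity is that of Dabagia, Papadimitriou, and Vempala [3]. Their network memorizes any finite-state machine when assemblies designated for its states are made to fire in the order of its transitions. The curriculum results of [4], [5] use an optimization oracle or policy gradients, with feedback on the state reached. In [6] the states are hidden, but training uses gradients and the guarantee rests on empirically supported assumptions. To our knowledge, no local plasticity rule was known to learn general finite-state rules in polynomial time from one terminal reward bit.

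For unrestricted algorithms, identification from prefixes and distinguishing suffixes is classical [7]–[10], and we use that idea. Random machines can also be learned efficiently from one label per word [11], whereas learning all machines under arbitrary input distributions is cryptographically hard [12]. Our second theorem is a counterpart of the universality of stochastic gradient descent [13] and of local plasticity with feedback connections [14]. Those constructions encode the learner in the network and its weights. Here the network starts blank, and the learner is encoded in the schedule.

We also borrow the ideas of shaping [15], interleaved rehearsal [16], and steering a learner by the order of its data [17]. The instructions from which we build schedules are modeled on the pointer operations of Schönhage [18] and the neural primitives of Valiant [19]. The main work is to carry them out with no access to the hidden neurons.

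Section II describes the task, the model, and the schedules. Section III proves the two theorems, Section IV gives applications, and Section V concludes.

## II. Notation and Problem Setup

Vectors and matrices are written in boldface, and sets in calligraphic letters. The $j$th unit vector is $\mathbf e_j$. The set of words over $\mathcal A$ is $\mathcal A^*$, and $\varepsilon$ is the empty word. Constants in $O(\cdot)$ depend only on $\alpha$.

### A. Learning task

Let $\mathcal A$ be a finite set of at least two *stimuli*, and $\mathcal C$ a disjoint, finite, nonempty set of *contexts*. An *input* is a word $uc$ with $u\in\mathcal A^*$ and $c\in\mathcal C$. A *rule* $f$ assigns a correct response, $X$ or $Y$, to every input. In [1], $u$ is a single stimulus.

For $u,u'\in\mathcal A^*$, write $u\sim u'$ if $f(uz)=f(u'z)$ for all inputs $z$. Note that $u\sim u'$ implies $ua\sim u'a$ for $a\in\mathcal A$. The classes of $\sim$ are the *states* of the rule. A *machine* consists of a finite state set, an initial state $q_0$, transitions $q\mapsto q\cdot a$, and responses $\lambda(q,c)$. It computes the rule $f(uc)=\lambda(q_0\cdot u,c)$.

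### B. Neural circuit model

There are $m$ hidden neurons. Neuron $i$ gates a matrix $\mathbf W_i$, which has a column $\mathbf w(i,s)\in[0,1]^m$ for each symbol $s\in\mathcal A\cup\mathcal C$. A *trial* on the input $s_1\cdots s_\ell$ starts from $i_0=1$. Step $t$ uses the column $\mathbf w(i_{t-1},s_t)$ and is won by the neuron

$$i_t=\arg\max_j\,\{w_j(i_{t-1},s_t)+\omega_{t,j}\},\tag{1}$$

where the noise terms are independent and uniform on $[0,U)$. The response is $X$ if $i_\ell=m-1$ and $Y$ if $i_\ell=m$. Otherwise there is no response. We identify $X$ and $Y$ with these two neurons.

### C. Learning algorithm

All weights are initially zero. A trial is *rewarded* if its response is correct. In that case, LTP adds $\alpha$ to each entry $w_{i_t}(i_{t-1},s_t)$. Otherwise, LTD subtracts $\alpha$ from all entries of each column used. The weights are then projected onto $[0,1]$.

This is Algorithm 1 of [1], applied to longer inputs. A long input can use a synapse repeatedly, which cannot happen in [1]. We update such a synapse once per trial (see Remark 16).

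### D. Training schedule

A *schedule* is a fixed sequence of inputs, and it replaces the uniform sampling of [1]. We generate it from a *program*, which is a list of the instructions in Algorithm 1 below. Fix a context $c_0$ and an integer $D$, and let $K=\lceil1/\alpha\rceil$. In the instructions, $u\in\mathcal A^*$, $a\in\mathcal A$, $c\in\mathcal C$, and $\mathcal Z$ is a nonempty set of inputs with $c_0\notin\mathcal Z$.

**Algorithm 1** Schedule generated by a program.

*Initialization:* The review list $\mathcal R$ is empty.

*Building blocks:*
- A *probe* of $x$ is a trial on $x$, followed by one trial on each member of $\mathcal R$.
- A *drill* of $x$ consists of $mD$ probes of $x$, and a *test* of $x$ consists of $K$ probes.
- A *round* is a drill of $uac_0$, followed by a test of $uaz$ for each $z\in\mathcal Z$.

*Instructions:*
- Respond$(u,c)$: drill $uc$, and add $uc$ to $\mathcal R$.
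- Link$(u,a,\mathcal Z)$: remove $uac_0$ from $\mathcal R$ if it is there, perform $D^5$ rounds, and add $uac_0$ to $\mathcal R$.
- New$(u,a,\mathcal Z)$: perform $D^5$ rounds, drill $uac_0$ once more, and add $uac_0$ to $\mathcal R$.

A program has *size* $J$ if the number of instructions, each $|\mathcal Z|$, and the length of each input presented are at most $J$. For $D\ge J$, its schedule has at most $J(J+1)(D^5+1)(mD+KJ)=O(mD^8)$ trials. The terms *drill trial* and *test trial* refer to the first trial of a probe.

## III. Main Results

We first show that the instructions build a machine inside the weights. A drill attaches the word $ua$ to a random neuron that responds correctly to $c_0$. The tests erase this attachment unless the neuron also responds correctly to all of $\mathcal Z$. Thus Link searches for an existing neuron with the right behavior. In New, the tests are chosen so that they always fail. The repeated drills then leave behind many spare neurons, and the last drill is likely to pick one of them.

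**Assumption 1** *The noise strength and the stepsize are positive, and $U+\alpha\le1$.*

**Definition 2** *A* diagram *$G$ consists of a set of neurons called* vertices*, which includes neuron 1, and a partial assignment of edges and responses. For each stimulus, a vertex has at most one edge, leading to a vertex. For each context, it has at most one response. We write $[u]$ for the vertex reached from 1 along $u$, and $G(v,z)$ for the response obtained by following the input $z$ from $v$. Either may be undefined.*

For an instruction New or Link, let $g=([u],a)$, and let $G_v$ be the diagram in which the edge $g$ leads to the vertex $v$. We say that $v$ *fits* if

$$G_v(v,z)=f(uaz)\quad\text{for all }z\in\mathcal Z\cup\{c_0\}.\tag{2}$$

**Definition 3** *An* execution *of a program starts from the single vertex 1 and changes the diagram as follows. Each instruction requires $[u]$ to be defined.*

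1) *Respond requires that $[u]$ have no response to $c$. It sets this response to $f(uc)$.*
2) *New requires that $g$ be absent and that no vertex fit. It points $g$ at a new vertex, whose response to $c_0$ is $f(uac_0)$.*
3) *Link requires that $g$ be absent and that some vertex fit. It points $g$ at any fitting vertex. We also allow Link$(\varepsilon,a,\cdot)$ to redirect an edge set by an earlier Link$(\varepsilon,a,\cdot)$, provided that no member of $\mathcal R$ other than $ac_0$ uses this edge.*

*A program is* valid for $f$ *if it begins with Respond$(\varepsilon,c_0)$ and the requirements hold whatever choices are made.*

After the first instruction of a valid program, every vertex has a response to $c_0$. The diagram answers every member of $\mathcal R$ correctly. Moreover, the paths of these members cover the diagram, since each edge or response lies on the path of the input that was added with it. An edge that is being redirected is regarded as removed from the diagram.

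**Definition 4** *The weights* store *$G$ if the following hold.*

1) *Each edge or response $(i,s)$ of $G$ with value $j$ is* locked*, meaning that $\mathbf w(i,s)=\mathbf e_j$.*
2) *All other columns are zero, except that the $c_0$-column of a non-vertex may have one positive entry.*

We use two consequences of (1). First, a column $\gamma\mathbf e_j$ selects $j$ whenever $\gamma+\omega_{t,j}\ge U$. This has probability $\min\{1,\gamma/U\}\ge\gamma$. Second, call a step *blind* if its winner has weight zero in the column used. If that column has at most one positive entry, then by symmetry a given neuron wins blindly with probability at most $1/(m-1)$.

**Lemma 5** *Suppose that the columns of the current diagram $G$ are locked. After any probe they are again locked, and all other columns are as the first trial of the probe left them.*

*Proof:* The first trial leaves a locked column equal to $\mathbf e_j$ or $(1-\alpha)\mathbf e_j$. Since $1-\alpha\ge U$, it still selects $j$ with certainty. Each review trial therefore follows its path in $G$, is rewarded, and restores the columns on that path. These paths cover $G$. ■

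From now on we treat the columns of $G$ as constant. Set

$$L=D^2,\qquad M=D^4,\qquad \theta=\alpha^{2K},$$

and suppose that $D\ge\max\{J,K\}$ and $m\ge D^{12}$. Since $K\ge2$, we have $m\ge2M$. A neuron is *marked* if it is $1$, $X$, or $Y$, or if it has won a step of a rewarded trial. An unmarked neuron has a zero matrix and has weight zero in every column.

Consider a drill in New or Link, and let $y=f(uac_0)$. A drill trial follows $u$, selects a neuron $v$ using $\mathbf w(g)$, and then uses $\mathbf w(v,c_0)$. We say that it goes *through* $v$. The trial is *idle* if it starts with $\mathbf w(g)=\mathbf 0$. A neuron $v$ is *ready* if $\mathbf w(v,c_0)=\mathbf e_y$. Trials through a ready neuron are rewarded, so the neuron stays ready during a drill. The drill is *settled on* $v$ if $v$ is ready and $\mathbf w(g)=\mathbf e_v$. A drill in Respond is *settled* if $\mathbf w([u],c)=\mathbf e_{f(uc)}$. A settled drill remains settled.

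**Definition 6** *A* mishap *is any of the following events:*

- *(M1) a marked neuron wins a blind step of a test trial;*
- *(M2) a rewarded drill trial has a blind step in a nonzero column;*
- *(M3) a drill ends unsettled;*
- *(M4) more than $M$ neurons are marked.*

Lemmas 7–11 concern one instruction of a valid program, begun before any mishap from weights that store the current diagram. Trials are counted only up to and including the first mishap.

Barring (M2), a drill gives no column a second positive entry. In New and Link, it changes only $\mathbf w(g)$ and the $c_0$-columns of non-vertices. By induction with the next lemma, the weights other than $\mathbf w(g)$ store $G$ throughout these instructions.

**Lemma 7** *Suppose that the drill of a round settles on $v$ and no mishap occurs in its tests. Then the tests change no column other than $\mathbf w(g)$. They leave $\mathbf w(g)=\mathbf e_v$ if $v$ is a fitting vertex, and $\mathbf w(g)=\mathbf 0$ otherwise.*

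*Proof:* A blind step of a test trial is won by an unmarked neuron. All later steps then use zero columns, are blind, and are won by unmarked neurons. Since $X$ and $Y$ are marked, the trial is unrewarded. In particular, no zero entry is ever raised.

Consider a trial on $uaz$ that is not blind at $g$, and hence reaches $v$. If $v$ is not a vertex, the next column is zero because $z\ne c_0$, and a blind step occurs. If $v$ is a vertex, the trial follows $G_v$ until its first blind step, and such a step must occur if $G_v(v,z)$ is undefined. Thus every column used, other than $\mathbf w(g)$ and those of $G$, is zero and stays zero. Furthermore, a reward requires that $v$ be a vertex with $G_v(v,z)=f(uaz)$.

If $v$ fits, every test trial follows $G_v$ and is rewarded. If not, then, because $v$ is ready, either $v$ is not a vertex or (2) fails for some $z\in\mathcal Z$. In both cases some test has $K$ unrewarded trials, which drive $\mathbf w(g)$ to zero. It stays zero during the remaining tests. ■

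Hence every drill in New or Link starts either settled or with $\mathbf w(g)=\mathbf 0$. (When an edge is redirected, the first drill starts settled.) Also, ready neurons stay ready for the whole instruction.

A rewarded drill trial *starts a streak* if the next $K$ trials of the drill, or all that remain, repeat its winners. After a rewarded trial that is not of type (M2), each of the at most two columns it used outside $G$ has a single positive entry, of size at least $\alpha$. Such a trial therefore starts a streak with conditional probability at least $\theta$. A streak settles the drill, unless the drill ends first and (M3) occurs.

**Lemma 8** *Given the past, an idle trial*

1) *is rewarded through a given ready neuron with probability $1/m$;*
2) *is rewarded through some unmarked neuron with probability between $1/(2m)$ and $1/m$;*
3) *is rewarded with probability at most $(M+1)/m$;*
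4) *is of type (M2) with probability at most $M/(m(m-1))$.*

*Barring (M1) and (M2), neurons become marked only as in 2).*

*Proof:* The neuron $v$ is uniform. A ready $v$ responds $y$ with certainty, and an unmarked $v$ does so with probability $1/m$. At most $M\le m/2$ neurons are marked. This gives 1)–3). For (M2), $v$ must be marked and $y$ must win blindly, which gives 4). Finally, an unmarked neuron can only win a blind step. In a rewarded test trial this forces (M1), and in a rewarded drill trial with $\mathbf w(g)\ne\mathbf 0$ it is (M2). Review trials and Respond mark no new neuron. ■

We will repeatedly count trials as follows. Suppose that each trial of one kind has, given the past, some property with probability at least (at most) $q$. Then the expected number of these trials with the property is at least (at most) $q$ times their expected total. This is linearity of expectation, and the property may depend on later trials.

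**Lemma 9** *A given test trial causes (M1) with probability $O(JM/m)$. A given drill causes (M2) with probability $O(M/m)$, and (M3) with probability at most $(1-\theta/2)^{\lfloor D/4\rfloor}$.*

*Proof:* The first claim is a union bound over at most $J$ steps and $M$ neurons.

In Respond, only the correct response is ever reinforced. Hence (M2) is impossible, and each trial is rewarded with probability at least $1/m$.

In any other drill, an idle trial starts a streak with probability at least $\theta/(2m)$, and at most one idle trial does so. The expected number of idle trials is thus at most $2m/\theta$. By Lemma 8, they contribute $O(M/m)$ to the probability of (M2).

Among the rewarded trials that begin unsettled, at most $K+1$ start a streak, so their expected number is $O(1)$. Each non-idle trial that begins unsettled comes at most $K$ trials after one of them. It is of type (M2) only if a marked neuron wins blindly at $g$, or $y$ wins the last step blindly. This has probability at most $(M+1)/(m-1)$, which proves the second claim.

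For the third claim, note that $K$ unrewarded trials make $\mathbf w(g)$ zero. Any $K+2m$ consecutive drill trials therefore contain a reward with probability at least $1-(1-\frac1{2m})^{2m}\ge\frac12$. The same holds in Respond. Hence each block of $2K+2m\le4m$ trials settles the drill or meets another mishap with conditional probability at least $\theta/2$. ■

**Lemma 10** *In Link, the idle trials mark $O(1)$ neurons in expectation. The probability that the instruction ends without a mishap, and without $g$ locked on a fitting vertex, is $O(1/D)$.*

*Proof:* Fix a fitting vertex $v^*$. It is ready, so each idle trial starts a streak through $v^*$ with probability at least $\theta/m$. By Lemma 7, such a trial is the last idle trial of the whole instruction. The expected number of idle trials is therefore at most $m/\theta$. By Lemma 8, in expectation they mark at most $1/\theta$ neurons, and at most $(M+1)/\theta$ of them are rewarded.

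In the event of the statement, every round ends with $\mathbf w(g)=\mathbf 0$. Every round after the first then contains a rewarded idle trial. By Markov's inequality, this has probability at most $(M+1)/(\theta(D^5-1))=O(1/D)$. ■

**Lemma 11** *In New, the idle trials mark $O(D^3)$ neurons in expectation. The probability that the instruction ends without a mishap, and with its last drill settled on a vertex, is $O(1/D)$.*

*Proof:* No vertex fits, so every drill starts with $\mathbf w(g)=\mathbf 0$. Call a drill *early* if it starts with fewer than $L$ ready neurons.

A streak that an idle trial starts through an unmarked neuron creates an additional ready neuron, unless a mishap intervenes. The early drills therefore contain at most $L$ such streaks, and so at most $2mL/\theta$ idle trials in expectation. In any other drill, an idle trial starts a streak with probability at least $\theta L/m$, so that drill has at most $m/(\theta L)$ idle trials in expectation. By Lemma 8, the expected number of neurons marked is at most

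$$\frac{2L}{\theta}+\frac{D^5+1}{\theta L}=O(D^3).$$

At most $L$ early drills settle on a neuron that was not ready at their start. Every other completed early drill contains an idle trial rewarded through one of the fewer than $L$ neurons that were ready at its start. The expected number of completed early drills is thus at most $L+(L/m)(2mL/\theta)=O(D^4)$. If the last drill is early, so are the $D^5$ drills before it. By Markov's inequality, this has probability $O(1/D)$.

Suppose that the last drill is not early, and let it run to its end regardless of mishaps. The neurons that are ready at its start play identical roles: they start with weight zero in $\mathbf w(g)$, and every trial through them is rewarded. They are therefore equally likely to be the neuron on which the drill settles, and each has probability at most $1/L$. A vertex that is not ready never becomes ready, since its $c_0$-column is locked. There are at most $J$ vertices, so the drill settles on one with probability at most $J/L\le1/D$. ■

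**Lemma 12** *Under Assumption 1, there is a constant $C=C(\alpha)$ with the following property. Let a program of size $J$ be valid for $f$, and let $\delta\in(0,1)$, $D\ge CJ/\delta$, and $m\ge D^{12}$. With probability at least $1-\delta$, the weights at the end of the schedule store the result of an execution of the program.*

*Proof:* Stop at the first mishap, or at the first occurrence of an event bounded in Lemma 10 or 11. Until then, each instruction leaves weights that store a diagram allowed by Definition 3. For New, this uses the fact that a non-vertex has no nonzero column other than its $c_0$-column.

The events of Lemmas 10 and 11 have total probability $O(J/D)$. The idle trials mark $O(JD^3)$ neurons in expectation, so (M4) contributes $O(JD^3/M)=O(J/D)$. There are at most $KJ^2D^5$ test trials and $J(D^5+1)$ drills. By Lemma 9, (M1)–(M3) contribute

$$O\!\left(\frac{J^3D^9}{m}+\frac{JD^9}{m}+JD^5(1-\theta/2)^{\lfloor D/4\rfloor}\right)=O(J/D).$$

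The total is at most $\delta$ when $C\ge K$ is large enough. ■

It remains to write programs. Let $\|\mathcal S\|$ denote the total length of a set $\mathcal S$ of inputs.

**Definition 13** *A finite nonempty set $\mathcal S$ of inputs* reveals *a rule $f$ if*

1) *every $u\in\mathcal A^*$ satisfies $u\sim p$ for some prefix $p\in\mathcal A^*$ of a member of $\mathcal S$, and*
2) *whenever $u\not\sim u'$, some nonempty suffix $z$ of a member of $\mathcal S$ has $f(uz)\ne f(u'z)$.*

**Theorem 14** *Let Assumption 1 hold, let $\mathcal S$ be a finite nonempty set of inputs, and let $\delta\in(0,1)$. There is an integer $D=O((|\mathcal A|+|\mathcal C|)\|\mathcal S\|^3/\delta)$ such that, for every $m\ge D^{12}$, one schedule of $O(mD^8)$ trials has the following property. For every rule $f$ that $\mathcal S$ reveals, with probability at least $1-\delta$, the trained circuit responds correctly to all inputs, of all lengths, for all values of the noise.*

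*Proof:* Let $\mathcal P$ be the set of prefixes in $\mathcal A^*$ of members of $\mathcal S$. Let $\mathcal E$ consist of their nonempty suffixes, together with $c_0$ and $a_0c_0$ for some stimulus $a_0$. Then $\mathcal E$ is closed under taking nonempty suffixes. Let $\mathcal T$ be the set of prefixes in $\mathcal A^*$ of the inputs $pz$, where $p\in\mathcal P$ and $z\in\mathcal E$. Put $h=|\mathcal T|=O(\|\mathcal S\|^3)$. The program has three stages.

1) Respond$(\varepsilon,c_0)$. Then, for each $ua\in\mathcal T$ in order of length, New$(u,a,\{b^hc_0\})$, where $b$ is a stimulus other than $a$.
2) Respond$(u,c)$ for each $u\in\mathcal T$ and each context $c\ne c_0$.
3) Link$(u,a,\mathcal E\setminus\{c_0\})$ for each $u\in\mathcal T$ and $a\in\mathcal A$ with $ua\notin\mathcal T$.

The program does not depend on $f$, and its size is $O((|\mathcal A|+|\mathcal C|)\|\mathcal S\|^3)$. By Lemma 12, it suffices to show that it is valid for $f$ and that every execution computes $f$.

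During stage 1, the diagram is a tree with fewer than $h$ vertices. The word $b^h$ avoids the edge $g$, so its path is undefined from every vertex, and no vertex fits. After stage 2, we can identify the vertices with the words of $\mathcal T$. The following invariant then holds: the response of $v$ to $c$ is $f(vc)$, and the $a$-edge of $v$, if present, leads to a vertex equivalent to $va$ under $\sim$. The invariant implies that $G(v,z)=f(vz)$ whenever the left side is defined.

Consider Link$(u,a,\cdot)$ in stage 3, and choose $p\in\mathcal P$ with $p\sim ua$. For each $z\in\mathcal E$, the path of $z$ from $p$ stays in the tree and yields $f(pz)=f(uaz)$. Hence $p$ fits.

Now let $v$ be any fitting vertex, and let $z\in\mathcal E$. If the path of $z$ from $v$ avoids $g$, then $G_v(v,z)=f(vz)$ by the invariant. Otherwise, write $z=z_1az_2$, where the displayed $a$ is the first use of $g$. Then $vz_1\sim u$ and $z_2\in\mathcal E$, so

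$$G_v(v,z)=G_v(v,z_2)=f(uaz_2)=f(vz).$$

In both cases, (2) gives $f(vz)=f(uaz)$. Since $\mathcal S$ reveals $f$, it follows that $v\sim ua$, and the invariant is preserved.

At the end, all edges and responses are present, so $G(1,z)=f(z)$ for every input $z$. Locked columns select their winners regardless of the noise. ■

Further trials leave these weights unchanged, so they are *optimal* in the sense of [1, Definition 4].

For the second theorem, the task inputs have the form $\triangleright xc$, where $\triangleright$ is a start stimulus, $x\in\{0,1\}^*$, and $c$ is a fixed context. We add three stimuli $\star,\to,\downarrow$ and a context $c_0\ne c$. An input that contains any of these four symbols is *auxiliary*.

A *learner* $\Phi$ is an acyclic network of two-input Boolean gates. It receives $r$ examples $(x_i,y_i)\in\{0,1\}^d\times\{X,Y\}$, and it outputs the tables of a machine over $\{0,1\}$ with at most $n$ states. Let $N$ be the sum of $r$, $d$, $n$, and the number of gates.

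**Theorem 15** *Let Assumption 1 hold, let $\Phi$ be a learner, and let $\delta\in(0,1)$. There is an integer $D$, polynomial in $N$ and $1/\delta$, such that for every $m\ge D^{12}$ there is a sequence of $O(mD^8)$ entries with the following properties.*

1) *Each entry is an index $i\le r$ or an auxiliary input with a prescribed correct response. The sequence does not depend on the examples or their labels.*
2) *Take any rule $f$ on the task inputs and any $x_1,\dots,x_r\in\{0,1\}^d$. Put $y_i=f(\triangleright x_ic)$, and replace each index $i$ by the input $\triangleright x_ic$. With probability at least $1-\delta$, the trained circuit responds to every $\triangleright xc$ as the machine $\Phi((x_i,y_i)_{i\le r})$ responds to $xc$.*

*Proof:* We give a valid program of size polynomial in $N$, in which the examples occur only as members $x_ic$ of $\mathcal Z$ in instructions Link$(\varepsilon,\triangleright,\mathcal Z)$. All other inputs of the schedule will be auxiliary, and Lemma 12 will give the result.

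By pairing each state with its response, we may assume that the output machine has a fixed set $\mathcal Q$ of $2n$ states with fixed responses. We may also assume that $\Phi$ outputs an indicator bit for each possible value of the initial state and of each transition. This adds polynomially many gates.

*Fixed structure.* A *key* is a word $\star\!\to^k\!\downarrow$ with $1\le k\le H$, where $H$ is the polynomial number of keys needed below. Keys introduced for different purposes are distinct. Certain vertices, including 1, are called *nodes*. Each node has a private path of further vertices spelled by $\star\!\to^H$. The $\downarrow$-edges along this path act as edges of the node, labeled by keys.

Each node other than 1 is created as the endpoint of a key edge of node 1. Each node $v$ also has a key $\tau_v$, defined only at $v$, that leads to a vertex of its own. After Respond$(\varepsilon,c_0)$, we create all these vertices by New with $\mathcal Z=\{c\}$. No vertex fits, because none yet responds to $c$. Here and below, the argument $u$ is the path in this initial tree.

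Next we set the required responses to $c$ by Respond, prescribing the correct responses of these auxiliary inputs accordingly. All other auxiliary inputs have correct response $X$. Every vertex thus responds $X$ to $c_0$, and a word $z$ ending in $c_0$ satisfies (2) exactly when its path is defined. Only nodes have $\star$-edges, so $v$ is the only vertex that fits $\mathcal Z=\{\tau_vc_0\}$. Hence Link can point an edge of a node at any prescribed node. We set all the fixed edges described below in this way, before any example is presented.

*Conditional edges.* Reserve a node $\top$, and let $\mathcal V$ be a set of nodes other than $1$ and $\top$. A *condition* attached to $v\in\mathcal V$ states that the $s$-edge of node 1 currently leads into a set $\mathcal W$ of nodes, where $s$ is a key or $\triangleright$. For each condition, take two keys $\kappa,\kappa'$ and fix the following edges:

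- $\kappa$ leads from $v$ to $1$, and from every other member of $\mathcal V$ to $\top$;
- $s$ leads from $\top$ to $\top$;
- $\kappa'$ leads from every member of $\mathcal W\cup\{\top\}$ to $\top$.

The path of $\kappa s\kappa'c_0$ is defined from every member of $\mathcal V\setminus\{v\}$ and from no vertex outside $\mathcal V$. From $v$, it is defined exactly when the condition holds. Let $\mathcal Z$ consist of these words for a nonempty list of conditions, none of which refers to the edge being set. The fitting vertices are then the members of $\mathcal V$ whose attached conditions all hold.

*Reading an example.* For each $t\le d$, $b\in\{0,1\}$, and $y\in\{X,Y\}$, fix a chain of $d+1$ nodes starting at a node $\eta(t,b,y)$. Consecutive nodes are joined by both a $0$-edge and a $1$-edge, except that step $t$ has only the $b$-edge. The last node responds $y$ to $c$. A key $\mu_t$ leads from the four nodes $\eta(t,\cdot,\cdot)$ to $\top$. In

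$$\text{Link}(\varepsilon,\triangleright,\{\mu_tc_0,\;x_ic\}),\tag{3}$$

the only fitting vertex is $\eta(t,x_{i,t},y_i)$. The only member of $\mathcal R$ that uses the edge $(1,\triangleright)$ is $\triangleright c_0$, so this edge may be redirected repeatedly.

*Evaluating $\Phi$.* Reserve four nodes $\beta(b,b')$, where $b,b'\in\{0,1\}$. Each wire $j$ of $\Phi$ receives a key $\rho_j$ and a Boolean function $\phi_j$. We point the $\rho_j$-edge of node 1 at a node $\beta(b,b')$ such that $\phi_j(b,b')$ is the value of the wire. Once this is done, the statement that wire $j$ has a given value is a condition. We treat the wires in order of evaluation.

For an input wire, which carries $x_{i,t}$ or $y_i$, first perform (3), with $t=1$ in the case of a label. Then link $\rho_j$ with $\mathcal V=\{\beta(0,0),\beta(1,1)\}$. Attach to $\beta(b,b)$ the condition that the $\triangleright$-edge leads to a node $\eta(t,\cdot,\cdot)$ for which the wire has value $b$, and let $\phi_j(b,b')=b$.

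For the output wire of a gate, let $\mathcal V$ contain all four nodes, and let $\phi_j$ be the function of the gate. Attach to $\beta(b,b')$ the conditions that its two input wires have values $b$ and $b'$. In both cases exactly one vertex fits, and it represents the correct value.

*Writing the machine.* Reserve one node for each state in $\mathcal Q$, with its fixed response to $c$. Link each of their $0$-edges and $1$-edges with $\mathcal V=\mathcal Q$, attaching to each candidate the condition that its indicator bit equals 1. Finally, redirect $(1,\triangleright)$ to the initial state in the same way. Exactly one vertex fits each time, and the path of $\triangleright xc$ now follows the output machine. ■

**Remark 16** *If repeated uses of a synapse within a trial were counted separately, a trial could lower a column by up to $J\alpha$. Lemma 5 then holds provided that $U+J\alpha\le1$ and each review is repeated $J$ times. The other proofs are unaffected. If also $U\le\alpha$, one can take $\theta=1$, and all constants are polynomial in $1/\alpha$.*

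## IV. Applications

In this section, the alphabets and the parameters $\alpha$ and $U$ are fixed, and Assumption 1 holds. *Exact learning* refers to the conclusion of Theorem 14.

**Corollary 17** *Every rule with $n$ states has a schedule under which it is learned exactly with probability at least $1-\delta$. The numbers of neurons and trials are polynomial in $n$ and $1/\delta$.*

*Proof:* Each state is reached by a word of length less than $n$, and we append $c_0$ to these words. Any two distinct states are distinguished by an input of length at most $n$ [7]. At most $n-1$ such inputs suffice, if each is chosen to split a set of states not yet distinguished. This gives a revealing set with $\|\mathcal S\|\le2n^2$. ■

Here $\mathcal S$ depends on the rule, and the combination locks of [7] show that this is unavoidable for any learning algorithm. Consider the $2^d$ rules that respond $Y$ to just one binary word of length $d$. Each has $d+2$ states. A fixed schedule with fewer than $2^d-1$ trials misses two of these words, so it cannot teach both corresponding rules with probability above $1/2$. For typical rules, however, no such dependence is needed.

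**Corollary 18** *For each $n$ there is a single schedule, with polynomially many trials and for a circuit with polynomially many neurons, that has the following property. For a fraction $1-o(1)$ of all $n$-state machines, the rule of the machine is learned exactly with probability at least $1-1/n$.*

*Proof:* Choose all transitions and responses independently and uniformly. There is a constant $C'$, depending on $|\mathcal A|\ge2$, such that with probability $1-o(1)$ every finite distance in the transition graph is at most $C'\log_2n$ (see [8, Theorem 5.5] or [20, Theorem 1.1]). Let $d=\lceil\max\{C',3\}\log_2n\rceil$, and let $\mathcal S$ contain all inputs with at most $d$ stimuli. Then $\|\mathcal S\|$ is polynomial in $n$, and the first part of Definition 13 holds with probability $1-o(1)$.

For the second part we use an argument that goes back to [8]. Fix the transitions and two states $q,q'$. Let $\approx_k$ be the equivalence relation generated by the pairs $(q\cdot u,q'\cdot u)$ with $|u|\le k$. If no member of $\mathcal S$ distinguishes $q$ from $q'$, then the responses are constant on the classes of $\approx_d$.

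If $\approx_k$ equals $\approx_{k+1}$ for some $k<d$, then this relation is preserved by all transitions and contains the pairs for every $u$. In that case, constant responses on its classes imply that no input distinguishes $q$ from $q'$. Otherwise, $\approx_d$ has at most $n-d$ classes, and the responses are constant on them with probability at most $2^{-d}\le n^{-3}$. A union bound over $q,q'$ and Theorem 14 complete the proof. ■

**Corollary 19** *Suppose that a class of Boolean functions on $\{0,1\}^d$ is learnable in the probably approximately correct sense by a polynomial-time algorithm that outputs machines. Then, with the auxiliary trials of Theorem 15, the Hebbian algorithm learns it from the same number of examples and to the same accuracy. The numbers of neurons and trials are polynomial in the running time of that algorithm and $1/\delta$, and the failure probability increases by at most $\delta$.*

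*Proof:* Draw the random bits of the algorithm in advance, convert it into a Boolean network of polynomial size, and apply Theorem 15. ■

For example, the parity of an unknown subset of the $d$ positions is learned by Gaussian elimination and is computed by a machine with $O(d)$ states. The scheduled Hebbian algorithm therefore learns parities under any distribution of the examples, although they cannot be learned efficiently from statistical queries [21].

## V. Conclusion

We showed that the Hebbian algorithm of [1] can discover the hidden states of a finite-state rule in polynomial time and generalize exactly to inputs of every length. This holds for a wide circuit with $U+\alpha\le1$, under a fixed schedule built from inputs that reveal the rule. With auxiliary trials, it can reproduce any efficient learner that maps labeled binary words to a finite-state machine.

The polynomials have high degree, so the results establish what this form of plasticity can do in principle and do not predict learning times in animals. We do not know whether similar guarantees hold when $U+\alpha>1$, when the inputs are sampled independently, or when the number of neurons is close to the number of states.
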